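# No Decidable Bisimulation-Invariant Extension of the Logic of Expectation Has Uniform Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of *expectation* and the logic of *generally* are real-valued modal logics of Markov chains, associated with the Kantorovich and the Lévy–Prokhorov behavioural distance, respectively. Both use the non-expansive propositional base. Gebhart, Schröder and Wild have recently proved uniform interpolation for the relational logic over this base and raised the probabilistic case. We settle it for both logics, with $[0,1]$-valued atoms and rational constants. Neither has Craig interpolation, and the cost of a repair separates them. The logic of *generally* has an extension by polyadic modalities that is decidable in PSpace and has uniform interpolants of exponential size. The logic of expectation gains Craig interpolation, and remains decidable, when weighted means are added. Our main result is that every bisimulation-invariant extension of it with *uniform* interpolation has a consequence relation that is not recursively enumerable, and an undecidable model checking problem, even for a fixed formula on one-state models. Neither further connectives nor semialgebraic fixpoint calculi restore uniform interpolation.

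## 1 Introduction

*Quantitative probabilistic modal logics* assign truth values in the unit interval to the states of a Markov chain. Their connectives are usually restricted to the *non-expansive base*, consisting of minimum, fuzzy negation and constant shifts, so that states with similar behaviour receive similar values. The standard modality takes the expected value of its argument over the successors. The resulting *logic of expectation* $\mathcal L_E$ goes back to van Breugel and Worrell [19] and characterizes Kantorovich behavioural distance. Replacing expectation by the Sugeno integral gives the *logic of generally* $\mathcal L_G$ [15, 7], which characterizes Lévy–Prokhorov distance on finitely branching chains [5].

A *uniform interpolant* summarizes what a formula says once an atom has been forgotten. Gebhart, Schröder and Wild [6] construct such interpolants for the non-expansive modal logic of fuzzy relations. They propose extending their theorem to probabilistic models, preferably by a generic coalgebraic argument. We show that the theorem does not carry over: $\mathcal L_E$ and $\mathcal L_G$ both lack even Craig interpolation (Proposition 3.2). The question then becomes whether interpolation can be restored by enlarging the language. We obtain three answers.

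1. Adding rational weighted means to $\mathcal L_E$ gives a decidable logic with Craig interpolation (Theorem 4.4).
2. Adding polyadic *mixture* modalities to $\mathcal L_G$ gives a logic with uniform interpolation. Interpolants are computable in exponential time, consequence is in PSpace, and logical distance on finitely branching chains is unchanged (Theorems 5.2 and 5.3, Proposition 3.1).
3. **Every bisimulation-invariant extension of $\mathcal L_E$ with uniform interpolation is undecidable** (Theorem 7.1). This holds both for consequence and for checking whether a fixed formula has value $1$ in a given one-state model.

The third result makes no assumption on the syntax of the extension or on the computability of interpolants. Since it concerns model checking, it also applies to logics whose consequence problem may be undecidable anyway. For instance, the Łukasiewicz $\mu$-calculus [13] lacks uniform interpolation over Markov chains, whereas the classical $\mu$-calculus has it [2].

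The proof has two steps. First, uniform interpolants are forced to be quantifiers over random variables, whatever else the extension contains. Second, one alternation of these quantifiers expresses that two random vectors have the same distribution. This suffices to describe the stationary distribution of a counter machine that is restarted at random.

**Organization.** Section 2 fixes models and interpolation properties, and Section 3 defines the logics. Sections 4 and 5 contain the positive results. Section 6 identifies interpolants with quantifiers, and Section 7 derives the main theorem. Proofs omitted from the text are in the appendix.

**Related work.** The closest result is the relational theorem [6], from which we take the idea of treating all thresholds by a single formula. Reading uniform interpolants as bisimulation quantifiers is classical [21, 2], and uniform interpolation for two-valued coalgebraic logics is studied in [16]. Baaz and Veith [1] restore interpolation in propositional fuzzy logics by adding connectives. Keisler [8] proves approximate interpolation theorems for continuous first-order logic. We know of no earlier exact interpolation theorem for real-valued probabilistic modal logic. Ten Cate [18] shows that interpolation can force an extended modal language up to first-order logic. In our setting, undecidability arises among bisimulation-invariant properties of modal depth one.

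Several of our tools are known. The separation argument in Section 4 adapts interpolation for linear inequalities [11] to a variant of Riesz modal logic [14]. Lemma 6.1 is the density argument behind quantitative Hennessy–Milner theorems [19]. The test for equality in distribution rests on the fact that a law is determined by its lift zonoid [10]. Simulating machines by piecewise affine maps is standard [9].

## 2 Preliminaries on Markov Chains and Interpolation

Fix a countably infinite set $\mathsf{At}$ of atoms. A *model* consists of a non-empty set $W$ of states, a discrete probability distribution $P_w$ on $W$ for each $w\in W$, and a value in $[0,1]$ for each atom at each state. For $V\subseteq\mathsf{At}$, a *$V$-morphism* is a map $f$ between models that preserves the values of the atoms in $V$ and sends $P_w$ to $P_{f(w)}$.

Two constructions recur.

- We may take a disjoint union of models and add a *fresh root*, with any atom values and any discrete distribution over the old states.
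- We may *split* a model along an atom $p$. Given a finite $\Gamma\subseteq[0,1]$ and a distribution $k_v$ on $\Gamma$ for each state $v$, the split model has states $W\times\Gamma$ and transitions
$$P'_{(u,g)}(v,h)=P_u(v)\,k_v(h).$$
At $(v,g)$, the atom $p$ has value $g$, and the other atoms have their values at $v$. Projection to $W$ is an $(\mathsf{At}\setminus\{p\})$-morphism.

**Definition 2.1.** A *logic* is a set of formulae $\phi$, each with a finite vocabulary $\mathsf{Voc}(\phi)\subseteq\mathsf{At}$ and a value $\phi(w)\in[0,1]$ at every state of every model. It is *bisimulation-invariant* if the value of each $\phi$ is preserved by $\mathsf{Voc}(\phi)$-morphisms. An *extension* of a logic contains its formulae, with unchanged vocabularies and values.

As in [6], consequence is the pointwise order: $\models\phi\le\psi$ means that $\phi(w)\le\psi(w)$ at all states of all models. We write $\equiv$ for pointwise equality.

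**Definition 2.2.**

1. A logic has *Craig interpolation* if $\models\phi\le\psi$ implies $\models\phi\le\chi\le\psi$ for some $\chi$ with $\mathsf{Voc}(\chi)\subseteq\mathsf{Voc}(\phi)\cap\mathsf{Voc}(\psi)$.
2. A *post-interpolant* of $\phi$ w.r.t. $p$ is a formula with vocabulary in $\mathsf{Voc}(\phi)\setminus\{p\}$ that is least among all $p$-free formulae above $\phi$. A *pre-interpolant* is defined dually, as greatest among those below $\phi$.
3. A logic has *uniform interpolation* if post- and pre-interpolants always exist.

In the presence of negation, either kind of interpolant yields the other. Uniform interpolation implies Craig interpolation.

## 3 Non-Expansive Probabilistic Modal Logics

**Syntax.** For $\heartsuit\in\{\mathsf E,\mathsf G\}$, the logic $\mathcal L_\heartsuit$ has the formulae
$$\phi,\psi::=p\mid 0\mid\neg\phi\mid\phi\ominus c\mid\phi\wedge\psi\mid\heartsuit\phi\qquad(p\in\mathsf{At},\ c\in\mathbb Q\cap[0,1]).$$
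The logic $\mathcal L_E^+$ extends $\mathcal L_E$ by *means* $\lambda\phi+(1-\lambda)\psi$ with $\lambda\in\mathbb Q\cap[0,1]$. The logic $\mathcal L_G^+$ extends $\mathcal L_G$ by *mixtures*
$$\mathsf G_{a,b}(\phi_1,\dots,\phi_n)\qquad\bigl(n\ge0,\ a\in\mathbb Q_{\ge0}^n,\ |a|:=\textstyle\sum_i a_i\le1,\ b\in\mathbb Q\bigr).$$
In measuring size, numbers are written in binary.

**Semantics.** The connectives $\neg$, $\ominus$ and $\wedge$ denote $1-x$, $\max(x-c,0)$ and minimum. Means have their arithmetical meaning. Put $[x]=\min(1,\max(0,x))$. Maximum $\vee$, rational constants, and the shifts $S_c\phi=[\phi+c]$ for $c\in\mathbb Q$ are definable. The modalities are interpreted by
$$(\mathsf E\phi)(w)=\sum_vP_w(v)\phi(v),$$
$$\mathsf G_{a,b}(\bar\phi)(w)=\sup\Bigl\{t\in(0,1]\ \Big|\ \sum_ia_iP_w(\phi_i\ge t)+b\ge t\Bigr\},$$
where $\sup\emptyset=0$, and $\mathsf G=\mathsf G_{(1),0}$. Thus $(\mathsf G\phi)(w)=\sup_t\min(t,P_w(\phi\ge t))$. For example, $\mathsf G_{(1/2,1/2),0}(q,r)$ is the degree to which a successor generally passes a test chosen at random from $q$ and $r$. All four logics are bisimulation-invariant, by induction on formulae.

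The map $t\mapsto P_w(\phi_i\ge t)$ is non-increasing and left-continuous. Hence, for $t\in(0,1]$,
$$\mathsf G_{a,b}(\bar\phi)(w)\ge t\iff\sum_ia_iP_w(\phi_i\ge t)+b\ge t.\tag{1}$$

Means are non-expansive connectives. For mixtures, the relevant notion is that of an *$\varepsilon$-bisimulation* [3]. This is a relation $Z$ such that, whenever $w\,Z\,w'$, atom values at $w$ and $w'$ differ by at most $\varepsilon$ and $P_w(A)\le P_{w'}(Z[A])+\varepsilon$ for all $A$, and likewise for the converse of $Z$. The *Lévy–Prokhorov distance* of two states is the infimum of the $\varepsilon$ for which they are so related. Their *logical distance* is $\sup_\phi|\phi(w)-\phi(w')|$.

**Proposition 3.1.** *Formulae of $\mathcal L_G^+$ are non-expansive w.r.t. Lévy–Prokhorov distance. On finitely branching models, $\mathcal L_G^+$ and $\mathcal L_G$ induce the same logical distance.*

Both extensions are suggested by one counterexample, whose only possible interpolant is a mean or a mixture, respectively.

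**Proposition 3.2.** *Neither $\mathcal L_E$ nor $\mathcal L_G$ has Craig interpolation.*

## 4 Craig Interpolation with Means

It is convenient to drop truncation and work with real-valued *terms*
$$s,t::=c\mid p\mid r\cdot s\mid s+t\mid s\wedge t\mid s\vee t\mid\mathsf Es\qquad(c,r\in\mathbb Q).$$
We track their Lipschitz constants by a *weight*:
$$\begin{gathered}\|c\|=0,\qquad\|p\|=1,\qquad\|r\cdot s\|=|r|\,\|s\|,\qquad\|s+t\|=\|s\|+\|t\|,\\ \|s\wedge t\|=\|s\vee t\|=\max(\|s\|,\|t\|),\qquad\|\mathsf Es\|=\|s\|.\end{gathered}$$

**Lemma 4.1.** *Every formula of $\mathcal L_E^+$ is equivalent to a term of weight at most $1$. Every term of weight at most $1$ is equivalent to $\phi+c$ for some $\phi\in\mathcal L_E^+$ and $c\in\mathbb Q$. Neither translation introduces atoms.*

**Lemma 4.2.** *For terms $\alpha_1,\dots,\alpha_n$, the set $K(\bar\alpha)$ of their joint values is a computable finite union of rational polytopes. For finite $V\subseteq\mathsf{At}$, the joint values of the atoms in $V$ and of $\mathsf E\alpha_1,\dots,\mathsf E\alpha_n$ form the rational polytope $[0,1]^V\times\operatorname{conv}K(\bar\alpha)$.*

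*Proof.* The first claim for $\bar\alpha$ implies the second. Indeed, expectations lie in the compact convex set $\operatorname{conv}K(\bar\alpha)$, and a fresh root realizes every point of the product. In turn, a tuple of terms is a rational piecewise affine function of atoms and of expectations of terms of smaller modal depth. Both claims follow by induction on depth. ∎

**Proposition 4.3.** *If $\models s\le t$ for terms $s,t$, then $\models s\le u\le t$ for a term $u$ over their shared atoms with $\|u\|\le\|s\|$.*

*Proof.* We use induction on a bound $d$ for the modal depths of $s$ and $t$. Call a term *basic* if it has the form $\ell+\mathsf E\alpha$, where $\ell=\ell_0+\sum_q\ell_q\,q$ is affine in the atoms and $\alpha$ has depth less than $d$. For $d=0$ we require $\alpha=0$.

Distribute sums and scalar multiples over $\wedge$ and $\vee$. This turns $s$ into a disjunction of conjunctions of basic terms of weight at most $\|s\|$, and $t$ into a conjunction of disjunctions of basic terms, without introducing atoms. If $u_{ab}$ interpolates between the $a$-th disjunct of $s$ and the $b$-th conjunct of $t$, then $\bigvee_a\bigwedge_bu_{ab}$ interpolates between $s$ and $t$. So it suffices to treat a valid inequality $\bigwedge_is_i\le\bigvee_jt_j$ between basic terms.

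By Lemma 4.2, the joint values of the differences $s_i-t_j$ form a rational polytope. Each of its points has a non-positive coordinate. By the minimax theorem, some probability vector $\pi$ satisfies $\models\sum_{ij}\pi_{ij}(s_i-t_j)\le0$. Such vectors form a rational polytope, so we can take $\pi$ rational. Collecting terms in $\sum\pi_{ij}s_i$ and $\sum\pi_{ij}t_j$ gives
$$\models\ \bigwedge_is_i\ \le\ \ell+\mathsf E\alpha\ \le\ \ell'+\mathsf E\beta\ \le\ \bigvee_jt_j,\qquad\|\ell\|+\|\alpha\|\le\|s\|.$$

Let $c\in\mathbb Q$ be the maximum of $\ell-\ell'$. Consider a fresh root that attains this maximum and has an arbitrary state as its only successor. The middle inequality at this root shows $\models\alpha+c\le\beta$. By induction, there is a term $\gamma$ over the shared atoms with $\models\alpha+c\le\gamma\le\beta$ and $\|\gamma\|\le\|\alpha\|$. If $d=0$, take $\gamma=c$.

Define an affine term $\ell''$ by letting $\ell''_q$ be the median of $0,\ell_q,\ell'_q$, and choosing the constant so that $\max(\ell''-\ell')=0$. Only shared atoms have non-zero coefficients, and $\|\ell''\|\le\|\ell\|$. Since $\ell''_q$ lies between $\ell_q$ and $\ell'_q$, the functions $\ell-\ell''$ and $\ell''-\ell'$ are maximal at a common vertex of the unit cube. Hence $\max(\ell-\ell'')=c$, and so $\ell-c\le\ell''\le\ell'$. The term $u=\ell''+\mathsf E\gamma$ is as required. ∎

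**Theorem 4.4 (Craig interpolation).** *The logic $\mathcal L_E^+$ has Craig interpolation, and its consequence relation is decidable.*

*Proof.* By Lemma 4.1 and Proposition 4.3, a valid inequality between formulae has an interpolating term equivalent to $\chi+c$ with $\chi\in\mathcal L_E^+$. This term takes values in $[0,1]$, so it is equivalent to $S_c\chi$. Decidability follows from Lemma 4.2. ∎

## 5 Uniform Interpolation with Mixtures

A formula of $\mathcal L_G^+$ is in *normal form* if it is built from constants and shifted literals $S_cq$, $S_c\neg q$ using $\wedge$, $\vee$ and mixtures.

**Lemma 5.1.** *An equivalent normal form, with no new atoms and no greater modal depth, can be computed in polynomial time.*

By (1), a mixture inspects its arguments at a single threshold. At that threshold, a successor can satisfy only finitely many combinations of arguments, so forgetting an atom becomes a finite linear program. The vertices that matter in its dual do not depend on the threshold, and this is why one formula suffices.

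**Theorem 5.2 (Uniform interpolation).** *The logic $\mathcal L_G^+$ has uniform interpolation.*

*Proof.* Say that a state $w'$ *covers* $w$ if some $(\mathsf{At}\setminus\{p\})$-morphism maps $w'$ to $w$. For $\phi$ in normal form, we construct a formula $\exists p.\phi$ over $\mathsf{Voc}(\phi)\setminus\{p\}$ such that

- **(a)** $\models\phi\le\exists p.\phi$, and
- **(b)** every state $w$ is covered by a state $w'$ with $\phi(w')\ge(\exists p.\phi)(w)$.

This makes $\exists p.\phi$ a post-interpolant. Indeed, if $\psi$ is $p$-free and $\models\phi\le\psi$, then
$$(\exists p.\phi)(w)\le\phi(w')\le\psi(w')=\psi(w).$$

*Construction.* We use induction on modal depth. Properties (a) and (b) are preserved when $\exists p$ is distributed over disjunctions. So we may assume
$$\phi=\rho\wedge\eta\wedge\bigwedge_{k=1}^K\mathsf G_{a^k,b^k}(\phi_1,\dots,\phi_n),$$
where $\rho$ is propositional and $p$-free, and $\eta$ is propositional with $p$ as its only atom. The common argument list is obtained by concatenating the original lists and padding with zero weights. Let $e\in\mathbb Q$ be the maximal value of $\eta$. If $K=0$, then $\rho\wedge e$ satisfies (a) and (b), so assume $K\ge1$.

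For $I\subseteq\{1,\dots,n\}$, put $\phi_I=\bigwedge_{i\in I}\phi_i$ and $\chi_I=\exists p.\phi_I$, with $\chi_\emptyset=1$. For $\lambda$ in the simplex $\Delta$ of probability vectors in $\mathbb R^K$, put
$$a_\lambda(I)=\sum_k\lambda_k\sum_{i\in I}a^k_i\in[0,1],\qquad b_\lambda=\sum_k\lambda_kb^k.$$
The equations $a_\lambda(I)=a_\lambda(J)$ subdivide $\Delta$ into finitely many rational polytopes, which we call cells. Let $\Lambda$ be the set of their vertices. For $\lambda\in\Lambda$, let $0=u_0<u_1<\dots<u_m$ be the values of $a_\lambda$, and put
$$H_\lambda=\mathsf G_{(u_1-u_0,\dots,u_m-u_{m-1}),\,b_\lambda}(\psi_1,\dots,\psi_m),\qquad\psi_j=\bigvee_{a_\lambda(I)\ge u_j}\chi_I.$$
The weights sum to $u_m\le1$, so $H_\lambda$ is a formula. We define
$$\exists p.\phi=\rho\wedge e\wedge\bigwedge_{\lambda\in\Lambda}H_\lambda.$$

Fix a state $w$ and a threshold $t\in(0,1]$. Put $\mathcal I(v)=\{I\mid\chi_I(v)\ge t\}$, a family containing $\emptyset$, and
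$$h(\lambda)=\sum_vP_w(v)\max_{I\in\mathcal I(v)}a_\lambda(I)+b_\lambda\qquad(\lambda\in\Delta).$$
For $\lambda\in\Lambda$, we have $\psi_j(v)\ge t$ exactly when the maximum at $v$ is at least $u_j$. Summing the increments $u_j-u_{j-1}$ and applying (1) gives
$$H_\lambda(w)\ge t\iff h(\lambda)\ge t.\tag{2}$$

*Proof of (a).* Suppose $\phi(w)\ge t$. By induction, $I(v)=\{i\mid\phi_i(v)\ge t\}$ belongs to $\mathcal I(v)$. The $\lambda$-average of the inequalities (1) for the $K$ mixtures reads $\sum_vP_w(v)a_\lambda(I(v))+b_\lambda\ge t$. So $h(\lambda)\ge t$ for all $\lambda$, and (2) yields $(\exists p.\phi)(w)\ge t$.

*Proof of (b).* Let $t=(\exists p.\phi)(w)$, which we may assume positive. By (2), $h\ge t$ on $\Lambda$. On each cell the numbers $a_\lambda(I)$ have a fixed weak order, so $h$ is affine there. Hence $h\ge t$ on all of $\Delta$.

Consider the game in which one player picks $\lambda\in\Delta$ and the other picks, for each of the finitely many families $\mathcal I(v)$, a distribution $\sigma_{\mathcal I(v)}$ on that family. The payoff is
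$$\sum_vP_w(v)\sum_I\sigma_{\mathcal I(v)}(I)\,a_\lambda(I)+b_\lambda.$$
Its maximum over $\sigma$ is $h(\lambda)$. By the minimax theorem, a single $\sigma$ achieves at least $t$ against every $\lambda$. In particular,
$$\sum_vP_w(v)\sum_I\sigma_{\mathcal I(v)}(I)\sum_{i\in I}a^k_i+b^k\ge t\qquad(1\le k\le K).\tag{3}$$

For each $v$ in the support of $P_w$ and each $I\in\mathcal I(v)$, induction provides a state $v_I$ that covers $v$ and has $\phi_I(v_I)\ge t$. Take disjoint copies of the corresponding models and add a fresh root $w'$ with
$$P_{w'}(v_I)=P_w(v)\,\sigma_{\mathcal I(v)}(I).$$
At $w'$, let $p$ maximize $\eta$, and let the other atoms have their values at $w$. The covering morphisms, extended by $w'\mapsto w$, show that $w'$ covers $w$. By (3) and (1), $\phi(w')\ge t$. ∎

**Theorem 5.3.** *Uniform interpolants in $\mathcal L_G^+$ can be computed in time $2^{\mathrm{poly}(|\phi|)}$. Consequence in $\mathcal L_G^+$ is decidable in PSpace.*

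## 6 Interpolants as Quantifiers over Random Variables

We now return to expectation. For finite $V\subseteq\mathsf{At}$, give $[0,1]^V$ the maximum metric. Let $\mathcal P(V)$ be the set of its Borel probability measures, called *laws*, with the Kantorovich metric
$$d(\mu,\nu)=\sup\Bigl\{\,\Bigl|\int f\,d\mu-\int f\,d\nu\Bigr|\ :\ f\colon[0,1]^V\to[0,1]\text{ non-expansive}\Bigr\}.$$
We use three standard facts [20]:

- The space $\mathcal P(V)$ is compact.
- The distance $d(\mu,\nu)$ is the least expected distance under a coupling of $\mu$ and $\nu$.
- (*Gluing.*) Two laws that agree on their shared coordinates are marginals of one joint law.

A law $\nu$ *extends* $\mu$ if $\mu$ is a marginal of $\nu$. We write $\operatorname{law}_V(w)$ for the joint law of the atoms in $V$ under $P_w$. A formula $\phi$, of any logic, *defines* $F\colon\mathcal P(V)\to[0,1]$ if $\phi(w)=F(\operatorname{law}_V(w))$ at all states.

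A *one-step formula* of $\mathcal L_E$ is a propositional combination of formulae $\mathsf E\alpha$ with $\alpha$ propositional. Reading $\mathsf E$ as integration, we identify a one-step formula over $V$ with a non-expansive function on $\mathcal P(V)$, which it defines.

**Lemma 6.1.** *Every non-expansive $F\colon\mathcal P(V)\to[0,1]$ is a uniform limit of one-step formulae over $V$.*

For $p\notin V$ and non-expansive $F\colon\mathcal P(V\cup\{p\})\to[0,1]$, put
$$(\exists p\,F)(\mu)=\max\{F(\nu)\mid\nu\text{ extends }\mu\},\qquad(\forall p\,F)(\mu)=\min\{F(\nu)\mid\nu\text{ extends }\mu\}.$$
The extrema are attained because the extensions of $\mu$ form a non-empty compact set.

**Lemma 6.2.** *The functions $\exists p\,F$ and $\forall p\,F$ are non-expansive. If $\phi$ defines $F$ in a bisimulation-invariant extension of $\mathcal L_E$, then every post-interpolant of $\phi$ w.r.t. $p$ defines $\exists p\,F$, and every pre-interpolant defines $\forall p\,F$.*

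*Proof.* We treat $\exists$. Reversing the order on truth values gives the proof for $\forall$.

Let $\mu,\mu'\in\mathcal P(V)$, and let $\nu$ extend $\mu$. Glue $\nu$ to an optimal coupling of $\mu$ and $\mu'$. This gives random variables $(X,p,X')$, and the law $\nu'$ of $(X',p)$ extends $\mu'$ with $d(\nu,\nu')\le d(\mu,\mu')$. Hence $\exists p\,F$ is non-expansive.

Let $\chi$ be a post-interpolant of $\phi$, and let $\varepsilon>0$. Lemma 6.1 and a shift give a one-step formula $\psi$ over $V$ with $\exists p\,F\le\psi\le\exists p\,F+\varepsilon$. Then $\psi$ is $p$-free and $\models\phi\le\psi$, so $\models\chi\le\psi$. Therefore $\chi(w)\le(\exists p\,F)(\operatorname{law}_V(w))$ at every state $w$.

For the converse, let $\mu=\operatorname{law}_V(w)$, and choose an extension $\nu$ with $F(\nu)=(\exists p\,F)(\mu)$. Rounding $p$ to $\Gamma=\{0,\frac1N,\dots,1\}$ gives an extension $\nu'$ with $d(\nu,\nu')\le\frac1N$. For $v$ in the support of $P_w$, let $k_v$ be the law of $p$ under $\nu'$, conditional on the atoms in $V$ having their values at $v$. Choose the other $k_v$ arbitrarily.

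Split the model along $p$ using these distributions. The state $w'=(w,0)$ has $\operatorname{law}_{V\cup\{p\}}(w')=\nu'$. Since $\chi$ is $p$-free and bisimulation-invariant,
$$\chi(w)=\chi(w')\ge\phi(w')=F(\nu')\ge(\exists p\,F)(\mu)-\tfrac1N.$$
Now let $N\to\infty$. ∎

From here on we regard atoms as random variables, and only ask whether a function has value $1$.

**Definition 6.3.** A condition on laws in $\mathcal P(V)$ is *expressible* if it is equivalent to
$$Q_1p_1\cdots Q_mp_m\,(\theta=1)$$
for a one-step formula $\theta$ and quantifiers $Q_i\in\{\exists,\forall\}$. Each $Q_ip_i$ ranges over the extensions of the current law to a new atom $p_i$.

As extrema are attained, this condition holds exactly where the non-expansive function $Q_1p_1\cdots Q_mp_m\,\theta$ equals $1$.

By gluing, unused atoms do not affect the meaning of a quantified condition. Moreover, every law has an extension. So the usual prenexing rules are valid, and expressible conditions are closed under conjunction as well as under $\exists$ and $\forall$.

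For propositional $\alpha$ and rational $c\in[0,1]$, the condition $\mathsf E\alpha\ge c$ is expressible as $S_{1-c}\mathsf E\alpha=1$. Hence so is "$\alpha\ge c$ almost surely (a.s.)", which says $\mathsf E(\alpha\wedge c)\ge c$. In particular, we can say that $a$ is *crisp*, meaning $a\in\{0,1\}$ a.s., by requiring $a\vee\neg a\ge1$ a.s. We write $\exists^{c}$ and $\forall^{c}$ for quantification over extensions in which the new atom is crisp.

**Lemma 6.4.**

1. *Expressible conditions are closed under $\exists^c$ and $\forall^c$.*
2. *Rational linear inequalities $\sum_ir_i\,\mathsf E\alpha_i\ge c$, with $\alpha_i$ propositional, are expressible.*
3. *For a tuple $\bar x$ of atoms and a finite union $R$ of rational polytopes, "$\bar x\in R$ a.s." is expressible.*
4. *For tuples $\bar\alpha,\bar\beta$ of propositional formulae of equal length, the condition $\bar\alpha\sim\bar\beta$ that they have the same joint law is expressible.*

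*Proof.* **1.** Closure under $\exists^c$ is immediate. For a new atom $a$, the condition $\forall^cb\,Z$ is equivalent to
$$\forall a\,\exists^cb\,\bigl(a\vee\neg b\ge\tfrac12\text{ a.s.},\quad\neg a\vee b\ge\tfrac12\text{ a.s.},\quad\text{and }Z\bigr).$$
Indeed, for any $a$, the indicator $b$ of $a\ge\frac12$ meets the two bounds. If $a$ is itself crisp, the bounds force $b=a$ a.s.

**2.** Use $-\mathsf E\alpha=\mathsf E\neg\alpha-1$, clear denominators, and repeat summands. Apart from trivially true or false cases, the inequality becomes
$$\frac1N\sum_{i\in\mathbb Z/N}\mathsf E\alpha_i\ge c,\qquad c\in[0,1].$$
This holds iff there are crisp $s_i$, for $i\in\mathbb Z/N$, such that a.s. exactly one of them equals $1$ and
$$\mathsf E\bigvee_i(s_i\wedge\alpha_{i+j})\ge c\qquad\text{for all }j\in\mathbb Z/N.$$
For "if", sum over $j$. For "only if", choose the index $i$ with $s_i=1$ uniformly and independently of all other atoms. The requirement on the $s_i$ is expressible, since it says that a propositional formula equals $1$ a.s.

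**3.** Let $R=R_1\cup\dots\cup R_m$, with each $R_j$ described by finitely many rational affine inequalities $\ell\ge0$. Then $\bar x\in R$ a.s. iff there are crisp $d_1,\dots,d_m$ with $\bigvee_jd_j=1$ a.s. such that
$$\forall^ca\quad\mathbb E[\ell(\bar x)\cdot a\cdot d_j]\ge0$$
for each $j$ and each inequality $\ell\ge0$ describing $R_j$. For "only if", let $d_j$ indicate $\bar x\in R_j$. For "if", let $a$ indicate $\ell(\bar x)<0$. As $a$ and $d_j$ are crisp, the displayed expectation is a rational linear combination of $\mathsf E(a\wedge d_j)$ and the $\mathsf E(x_i\wedge a\wedge d_j)$. So Items 1 and 2 apply.

**4.** By Items 1 and 2, the following condition, written $\bar\alpha\preceq\bar\beta$, is expressible:
$$\forall^ca\,\exists^cb\ \bigl(\mathsf Ea=\mathsf Eb\text{ and }\mathsf E(\alpha_i\wedge a)=\mathsf E(\beta_i\wedge b)\text{ for all }i\bigr).$$
We claim that $\bar\alpha\sim\bar\beta$ iff $\bar\alpha\preceq\bar\beta$ and $\bar\beta\preceq\bar\alpha$.

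Suppose that $\bar\alpha\sim\bar\beta$, and let a crisp $a$ be given. Write the conditional probability of $a=1$ given $\bar\alpha$ as $f(\bar\alpha)$, with $f$ Borel. Conditionally on all existing atoms, let $b=1$ with probability $f(\bar\beta)$. Then $(\bar\beta,b)$ and $(\bar\alpha,a)$ have the same law. This proves $\bar\alpha\preceq\bar\beta$, and the other inequality is symmetric.

Conversely, assume both inequalities. For a real affine function $\ell$, let $a$ indicate $\ell(\bar\alpha)>0$, and choose a matching $b$. Writing $y^+=\max(y,0)$, we obtain
$$\mathbb E[\ell(\bar\alpha)^+]=\mathbb E[\ell(\bar\alpha)\,a]=\mathbb E[\ell(\bar\beta)\,b]\le\mathbb E[\ell(\bar\beta)^+].$$
By symmetry, equality holds. For a bounded random variable $Y$, the function $s\mapsto\mathbb E[(Y-s)^+]$ has right derivative $-\Pr(Y>s)$, so it determines the law of $Y$. Thus every linear functional has the same law on $\bar\alpha$ as on $\bar\beta$. The two vectors therefore have the same characteristic function, and hence the same law. ∎

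## 7 Uniform Interpolation Forces Undecidability

Fix an atom $z$. Let $\mathcal M_n$ be the one-state model in which $z$ has value $2^{-n}$ and all other atoms have value $0$. The $\mathcal L_E$-formula
$$\mathsf{near}_n=\mathsf E\bigl(S_{1-2^{-n}}z\wedge S_{2^{-n}}\neg z\bigr)$$
has value $1-\mathbb E|z-2^{-n}|$. So it defines the function $\mu\mapsto1-d(\mu,\delta_{2^{-n}})$ on $\mathcal P(\{z\})$, where $\delta$ denotes a point mass.

**Theorem 7.1 (Undecidability).** *Let $\mathcal L$ be a bisimulation-invariant extension of $\mathcal L_E$ with uniform interpolation. For every recursively enumerable $H\subseteq\mathbb N$, there is a formula $\chi_H\in\mathcal L$ such that the following are equivalent for all $n$:*

1. *$n\notin H$;*
2. *$\chi_H$ has value $1$ in $\mathcal M_n$;*
3. *$\models\mathsf{near}_n\le\chi_H$.*

*In particular, there is a fixed $\chi\in\mathcal L$ for which it is undecidable whether $\chi$ has value $1$ in a given rational one-state model, and for which $\{\phi\in\mathcal L_E\mid\ \models\phi\le\chi\}$ is not recursively enumerable.*

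*Proof.* Choose a deterministic counter machine that halts from counter values $(n,0,\dots,0)$ exactly when $n\in H$ [12]. Let it have $k$ counters and instructions $0,\dots,m$, where $0$ is initial and $m\ge1$ is the halting instruction. Every other instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.

*Coding the machine.* Identify the configuration $(i;n_1,\dots,n_k)$ with the point
$$(i/m,\ 2^{-n_1},\dots,2^{-n_k})\in[0,1]^{k+1}.$$
For each branch of each instruction $i<m$, acting on counter $j$ and leading to instruction $i'$, form a polytope of pairs $(\bar x,\bar y)$. It is given by $x_0=i/m$, $y_0=i'/m$, $y_l=x_l$ for $l\notin\{0,j\}$, and

- $2y_j=x_j$ for an increment;
- $y_j=x_j=1$ for the zero branch of a test;
- $x_j\le\frac12$ and $y_j=2x_j$ for the decrementing branch.

Let $R$ be the union of these polytopes. It relates a non-halting configuration to its successor and to no other point. It relates a halting configuration to no point.

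*Coding the run.* Put $\bar\iota=(0,z,1,\dots,1)$. Let $Z$ be the following condition on the law of $z$: there exist $\bar x,\bar y$ and a crisp $c$ such that
$$(\bar x,\bar y)\in R\text{ a.s.},\qquad(c,\bar y)\sim(\neg c,\bar y),\qquad\bar x\sim\bigl((c\wedge\iota_l)\vee(\neg c\wedge y_l)\bigr)_{0\le l\le k}.$$
By Lemma 6.4, $Z$ is expressible. We claim that $\delta_{2^{-n}}$ satisfies $Z$ iff $n\notin H$.

Let $\gamma_0,\gamma_1,\dots$ be the finite or infinite run on input $n$. If $z=2^{-n}$ a.s., then $\bar\iota=\gamma_0$ a.s. The second clause of $Z$ says that $c$ is a fair coin independent of $\bar y$. Given this, the third clause says
$$\operatorname{law}(\bar x)=\tfrac12\delta_{\gamma_0}+\tfrac12\operatorname{law}(\bar y).\tag{4}$$

Suppose that $Z$ holds. By (4), $\Pr(\bar x=\gamma_0)>0$. Whenever $\Pr(\bar x=\gamma_s)>0$, the first clause implies that $\gamma_s$ is not halting and that $\Pr(\bar y=\gamma_{s+1})>0$. Then (4) gives $\Pr(\bar x=\gamma_{s+1})>0$. By induction, the run is infinite.

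Conversely, suppose that the run is infinite. Let $T$ be a random variable with $\Pr(T=s)=2^{-s-1}$ for $s\in\mathbb N$. Put $\bar x=\gamma_T$ and $\bar y=\gamma_{T+1}$, and let $c$ be an independent fair coin. The first two clauses hold, and so does (4). This proves the claim.

*The formula.* Write $Z$ as $Q_1p_1\cdots Q_rp_r\,(\theta=1)$, and put $F=Q_1p_1\cdots Q_rp_r\,\theta$. Starting from $\theta\in\mathcal L_E$, eliminate $p_r,\dots,p_1$ in turn, taking a post-interpolant in $\mathcal L$ for each $\exists$ and a pre-interpolant for each $\forall$. By Lemma 6.2, $F$ is non-expansive and the resulting formula $\chi_H$ defines $F$.

The value of $\chi_H$ in $\mathcal M_n$ is $F(\delta_{2^{-n}})$, so Items 1 and 2 are equivalent by the claim. If this value is $1$, then $F(\mu)\ge1-d(\mu,\delta_{2^{-n}})$ for all $\mu$, which gives Item 3. Evaluating Item 3 in $\mathcal M_n$ gives Item 2. For the last assertion, take $H$ undecidable. ∎

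**Corollary 7.2.** *No logic obtained from $\mathcal L_E$ by adding semialgebraic connectives, with or without least and greatest fixpoints of monotone formulae, has uniform interpolation. In particular, the Łukasiewicz $\mu$-calculus [13] over Markov chains lacks it.*

*Proof.* Such a logic is bisimulation-invariant, because morphisms preserve the ordinal approximants of fixpoints. On one-state models, $\mathsf E$ is the identity, and fixpoints of monotone semialgebraic functions are first-order definable over the real field. By Tarski–Seidenberg, the values of $z$ at which a formula equals $1$, with the other atoms set to $0$, form a finite union of intervals. Such a set contains either finitely many or almost all of the points $2^{-n}$. Hence no formula can serve as $\chi_H$ when $H$ is the set of even numbers. ∎

Without fixpoints, no restriction on the connectives is needed, and there is a small explicit counterexample.

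**Proposition 7.3.** *In any extension of $\mathcal L_E$ by arbitrary connectives $[0,1]^n\to[0,1]$, the formula*
$$\mathsf E\bigl(q\wedge(p\ominus\tfrac12)\bigr)\wedge\mathsf E\bigl(\neg p\ominus\tfrac12\bigr)$$
*has no post-interpolant w.r.t. $p$.*

**Remark 7.4 (Two-valued atoms).** Theorem 7.1 persists if atoms take values in $\{0,1\}$, with two-state models in place of one-state models. Replace each atom $q$ by $\mathsf Eq$ in one-step formulae, in $\mathsf{near}_n$, and in the definition of $\operatorname{law}_V(w)$. Only two constructions change. In Lemma 6.2, use states $(v,g,\beta)$, where $\beta\in\{0,1\}$ is the value of $p$. The first two components move as before, and independently the next $\beta$ equals $1$ with probability $g$. Then $\mathsf Ep$ has value $g$ at $(v,g,\beta)$. For $\mathcal M_n$, take two states, one with $z=0$ and one with $z=1$, each moving to the latter with probability $2^{-n}$.

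## 8 Conclusions

The logics of expectation and of *generally* share their models and their connectives, and both fail Craig interpolation. For *generally*, mixtures restore uniform interpolation within PSpace. For expectation, means restore Craig interpolation, but any bisimulation-invariant extension with uniform interpolation defines the complement of the halting problem. A generic theorem on decidable extensions with uniform interpolation must therefore restrict the modalities, since conditions on the system type alone cannot separate these two cases.

It remains open which of the Sugeno modalities of [5] admit a construction like that of Section 5, and whether that construction extends to fixpoints. Also, Theorem 7.1 assumes that $\mathcal L_E$ is contained in the logic exactly. It does not decide whether a logic that only approximates $\mathcal L_E$ can be decidable and have uniform interpolation.

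## A Appendix: Additional Details and Omitted Proofs

### Details for Section 3

*Proof of Proposition 3.1.* Let $Z$ be an $\varepsilon$-bisimulation. We show by induction that formula values at related states differ by at most $\varepsilon$. The propositional cases are immediate. Suppose that $w\,Z\,w'$ and $\mathsf G_{a,b}(\bar\phi)(w)=t>\varepsilon$. By induction, $Z[\{\phi_i\ge t\}]\subseteq\{\phi_i\ge t-\varepsilon\}$. So (1) gives
$$\sum_ia_iP_{w'}(\phi_i\ge t-\varepsilon)+b\ \ge\ t-|a|\varepsilon\ \ge\ t-\varepsilon.$$
Hence the value at $w'$ is at least $t-\varepsilon$. The other bound is symmetric.

The logical distance of $\mathcal L_G^+$ thus lies between that of $\mathcal L_G$ and Lévy–Prokhorov distance. These two coincide on finitely branching models; see [5] and [7, Remark 2.1]. ∎

*Proof of Proposition 3.2.* Put $\hat q=q\wedge\frac12$, $\hat r=r\wedge\frac12$, $g=p\ominus\frac12$ and $g'=\neg p\ominus\frac12$. With a further atom $p'$, let
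$$\begin{aligned}\alpha_1&=(g\wedge q)\vee(g'\wedge r),&\qquad\beta_1&=(p'\vee\hat q)\wedge(\neg p'\vee\hat r),\\ \alpha_2&=(g\wedge r)\vee(g'\wedge q),&\beta_2&=(p'\vee\hat r)\wedge(\neg p'\vee\hat q).\end{aligned}$$
Comparing $p$ with $\frac12$ shows that, at each state, $(\alpha_1,\alpha_2)$ is componentwise below $(\hat q,\hat r)$ or below $(\hat r,\hat q)$. Likewise, $(\beta_1,\beta_2)$ is above one of these pairs. In both cases, the values $0$ and $1$ of the auxiliary atom give exactly the two pairs.

Put $m_{\mathsf E}=\frac12\mathsf E\hat q+\frac12\mathsf E\hat r$ and $m_{\mathsf G}=\mathsf G_{(1/2,1/2),0}(\hat q,\hat r)$. Averaging, with (1) in the case of $\mathsf G$, yields
$$\models\ \heartsuit\alpha_1\wedge\heartsuit\alpha_2\ \le\ m_\heartsuit\ \le\ \heartsuit\beta_1\vee\heartsuit\beta_2\qquad(\heartsuit\in\{\mathsf E,\mathsf G\}).$$
Split any model along $p$ by a fair coin with values $0$ and $1$, and set $p'=p$. Then both inequalities become equalities. By bisimulation invariance, any Craig interpolant of the two outer formulae is equivalent to $m_\heartsuit$.

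On one-state models, $\mathsf E$ is the identity. So a formula of $\mathcal L_E$ over $q,r$ is piecewise affine there, with pieces of the forms $c$, $c\pm q$ and $c\pm r$. But $m_{\mathsf E}=(q+r)/2$ on $[0,\frac12]^2$.

For $\mathsf G$, take a root that moves with probability $x$ to an absorbing state $u$, and otherwise to an absorbing state $v$. Let $q(u)=1$, and let all other atom values be $0$. Values at $u$ and $v$ do not depend on $x$. At the root, $\mathsf G\theta$ has value $\theta(v)\vee(\theta(u)\wedge x)$ if $\theta(u)\ge\theta(v)$, and $\theta(u)\vee(\theta(v)\wedge(1-x))$ otherwise. So every formula of $\mathcal L_G$ is piecewise affine in $x$, with slopes in $\{0,\pm1\}$. But $m_{\mathsf G}$ has value $x/2$. ∎

### Details for Section 4

*Proof of Lemma 4.1.* For the first claim, use $\neg\phi=1+(-1)\cdot\phi$ and $\phi\ominus c=(\phi-c)\vee0$.

For the second, we show by induction on $s$ that for every rational $\omega>0$ with $\|s\|\le\omega$, we have $s\equiv\omega\phi+c$ for some $\phi\in\mathcal L_E^+$ and $c\in\mathbb Q$. Terms of weight $0$ are equivalent to rational constants, so we may ignore them, also as summands.

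- An atom $p$ equals $\omega$ times the mean $\frac1\omega p+(1-\frac1\omega)0$.
- For $r\cdot s$, apply the hypothesis with $\omega/|r|$. If $r<0$, use $-\phi=\neg\phi-1$.
- For $s_1+s_2$, write $\omega=\omega_1+\omega_2$ with $\omega_i\ge\|s_i\|$, and take the mean with coefficients $\omega_i/\omega$.
- For $s_1\wedge s_2$, let $s_i\equiv\omega\phi_i+c_i$, say with $c_1\le c_2$. Then $s_1\wedge s_2\equiv\omega(\phi_1\wedge S_{(c_2-c_1)/\omega}\phi_2)+c_1$. The truncation is harmless because $\phi_1\le1$. Disjunction is dual.
- Finally, $\mathsf E(\omega\phi+c)\equiv\omega\,\mathsf E\phi+c$. ∎

### Details for Section 5

*Proof of Lemma 5.1.* Taking right limits in the definition of mixtures shows, for $s\in[0,1)$,
$$\mathsf G_{a,b}(\bar\phi)(w)>s\iff\sum_ia_iP_w(\phi_i>s)+b>s.$$
Using this and (1), comparison at each threshold gives
$$\begin{aligned}\neg\mathsf G_{a,b}(\bar\phi)&\equiv\mathsf G_{a,\,1-|a|-b}(\neg\phi_1,\dots,\neg\phi_n),\\ S_c\mathsf G_{a,b}(\bar\phi)&\equiv\bigl(\mathsf G_{a,\,b+c}(S_c\phi_1,\dots,S_c\phi_n)\vee[c]\bigr)\wedge[1+c].\end{aligned}$$
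In the second equivalence, the constants handle the thresholds $t\le c$ and $t>1+c$. Moreover, $\neg S_c\phi\equiv S_{-c}\neg\phi$ and $S_cS_d\phi\equiv(S_{c+d}\phi\vee[c])\wedge[1+c]$, and shifts distribute over $\wedge$ and $\vee$.

Push first the negations and then the shifts inwards, working from the root. Each node produces a bounded number of nodes. Each new number is a signed sum of linearly many input numbers and units, possibly truncated. ∎

*Proof of Theorem 5.3.* Let $N$ be the size of the input after normalization.

*Interpolants.* Each recursive call in Theorem 5.2 is made on a conjunction of non-overlapping subformula occurrences of the input. It has at most $2^N$ disjuncts, each with $n,K\le N$. A vertex in $\Lambda$ is determined by $K-1$ of at most $4^n+K$ equations, together with $\sum_k\lambda_k=1$. So there are $2^{O(N^2)}$ vertices, each of polynomial bit length, and they can be enumerated in time $2^{O(N^2)}$. The resulting numbers are not passed to recursive calls. Each $H_\lambda$ contains at most $4^n$ copies of formulae $\chi_I$. Each of the at most $N$ levels of recursion therefore contributes a factor $2^{O(N^2)}$ to size and running time.

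*Consequence.* We combine a small-support argument as in [4] with a bound on the threshold. Let $\Phi_d$ be the set of subformulae of $\phi$ and $\psi$ of modal depth at most $d$. For $t\in(0,1]$, a *$t$-type of depth $d$* is a set $\{\theta\in\Phi_d\mid\theta(w)\ge t\}$ for some state $w$. Then $\models\phi\le\psi$ fails iff, for some $t$, a $t$-type of full depth contains $\phi$ but not $\psi$.

A set $\tau\subseteq\Phi_d$ is a $t$-type iff the following hold.

- **(i)** The set $\tau$ respects $\wedge$ and $\vee$. For some atom values, it contains exactly those constants and shifted literals in $\Phi_d$ whose value is at least $t$.
- **(ii)** If $d>0$, there are $t$-types $\sigma_1,\dots,\sigma_r$ of depth $d-1$, with $r\le N+1$, and a probability vector $x$ such that each mixture $\mathsf G_{a,b}(\bar\theta)\in\Phi_d$ belongs to $\tau$ iff
$$\sum_ia_i\sum_{j:\,\theta_i\in\sigma_j}x_j+b\ge t.$$

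Necessity follows from (1) and Carathéodory's theorem. Sufficiency follows by adding a fresh root.

For fixed $\tau,\sigma_1,\dots,\sigma_r$, the numerical requirements form a system of strict and non-strict linear inequalities of polynomial size in $t$, $x$ and the atom values. Its projection to the $t$-axis is an interval. If this is non-empty, its endpoints are optimal values of linear programs, so their bit length is bounded by a fixed polynomial in $N$.

By induction on $d$, the set of $t$ for which $\tau$ is a $t$-type is obtained from such intervals by finite unions and intersections. If it is non-empty, it contains an endpoint or the midpoint of two endpoints. We can therefore guess $t$ and $\tau$ in polynomial space and verify (i) and (ii) recursively, one successor type at a time. The recursion depth is at most $N$, and Savitch's theorem gives the claim. ∎

### Details for Section 6

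*Proof of Lemma 6.1.* We use the lattice approximation theorem [17]: a continuous function on a compact space lies in the uniform closure of a lattice of continuous functions if the lattice approximates it at every pair of points.

Let $\mathcal A$ be a non-empty set of non-expansive maps from a compact metric space to $[0,1]$. Suppose that $\mathcal A$ is closed under the non-expansive connectives and that $d(x,y)=\sup_{f\in\mathcal A}|f(x)-f(y)|$. We claim that $\mathcal A$ is dense among all non-expansive maps $F$ into $[0,1]$.

Let $F(x)\ge F(y)$ and $\varepsilon>0$. Choose $f\in\mathcal A$ with $f(x)-f(y)\ge F(x)-F(y)-\varepsilon$. Choose rationals $c$ and $e\in[0,1]$ within $\varepsilon$ of $F(y)-f(y)$ and $F(x)$, respectively. Then $S_cf\wedge e$ is within $2\varepsilon$ of $F$ at both $x$ and $y$, which proves the claim.

Apply the claim first to the propositional formulae on $[0,1]^V$. Their density implies that the functions $\mathsf E\alpha$ determine the Kantorovich metric. Now apply it to the one-step formulae on $\mathcal P(V)$. ∎

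### Details for Section 7

*Proof of Proposition 7.3.* The extension is bisimulation-invariant. Suppose that $\chi$ is a post-interpolant, with $m$ subformulae of the form $\mathsf E\theta$. Put $N=m+2$ and choose $0<q_1<\dots<q_N<\frac12$. Consider a root with fixed atom values that moves with probability $\mu_i$ to an absorbing state where $q=q_i$. Let $F(\mu)$ be the value of $\chi$ at the root.

This value depends on $\mu$ only through $m$ linear forms. Hence there is a vector $\sigma\ne0$ with $\sum_i\sigma_i=0$ such that $F$ is constant in direction $\sigma$.

Where $q=q_i$, the pair of modal arguments of the given formula is componentwise below $(q_i,0)$ or below $(0,\frac12)$. Both pairs are attained for suitable $p$. By Lemma 6.2 and the minimax theorem,
$$F(\mu)=\max_{x\in[0,1]^N}\min\Bigl(\sum_i\mu_ix_iq_i,\ \sum_i\mu_i\tfrac{1-x_i}2\Bigr)=\min_{\lambda\in[0,1]}\sum_i\mu_i\max\bigl(\lambda q_i,\tfrac{1-\lambda}2\bigr).$$
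Put $\lambda_k=1/(1+2q_k)$. For $\mu$ close to the $k$-th unit vector, the convex function of $\lambda$ on the right has negative left derivative and positive right derivative at $\lambda_k$. For such $\mu$,
$$F(\mu)=\lambda_k\sum_i\mu_i\max(q_i,q_k).$$
Take such a $\mu$ with full support and move it slightly in direction $\sigma$. This gives $\sum_i\sigma_i\max(q_i,q_k)=0$, and hence $\sum_i\sigma_i(q_i-q_k)^+=0$. Taking $k=N-1,\dots,1$ in turn yields $\sigma_N=\dots=\sigma_2=0$. Then $\sigma_1=0$ as well, a contradiction. ∎
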